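# How Much GAE Bias Can Be Tracked? Minimax Rates for Residual Correction under Policy Drift

Claude

*Autonomous unpublished manuscript*

## Summary

Generalized Advantage Estimation (GAE) lowers the variance of a policy gradient but inherits bias from the critic. Dual Adaptive Residual Tracking (DART) proposes to remove that bias with a slowly updated Monte Carlo correction. The policy keeps moving while the correction is learned, so it has been unclear how much such a method can achieve, and whether two timescales are enough.

We answer both questions for gradient estimation in undiscounted episodic problems, assuming bounded scores and a critic error no larger than the bound on the temporal-difference (TD) noise. We determine the minimax error, up to universal constants, for every concave bound on how the critic's error drifts. A ladder of residual corrections attains it. Linear schemes built from two advantage estimators can be worse by a power of the horizon.

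## Contribution(s)

1. We give matching upper and lower bounds for estimating the current policy gradient from a whole training history, given imperfect critics whose errors drift.

   **Context:** Assumptions 1–3 are required. The upper bound allows adaptively chosen policies and critics. The lower bound covers every estimator.

2. We characterize the best error attainable with $m$ advantage estimators, up to factors of order $m^2$.

   **Context:** This concerns schemes that combine the resulting gradients linearly across iterations. The gradient-space counterpart of DART has $m=2$.

3. We extend the rate to trust regions and give an estimator that needs neither the size nor the drift of the critic error.

   **Context:** The first extension assumes a predetermined sequence of policies and critics. The second loses logarithmic factors and holds on a high-probability event.

## Abstract

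We study how well GAE bias can be corrected using earlier batches while the policy changes. We consider undiscounted episodes of length $H$, with bounded scores and critic error at most the bound on the TD noise. Let $\omega(K)$ be a concave bound on how far the critic error, as seen by the actor, moves in $K$ iterations. Up to universal constants, the minimax mean-squared error of the current gradient is the error with an exact critic plus an explicit $\ell^{2/3}$ sum over dyadic windows. A ladder of GAE differences, each averaged over its own window, attains this rate.

We also determine the best rate of linear schemes that use $m$ advantage estimators, up to factors of order $m^2$. For large batches, long histories and large score norm, there is a linear drift at which the ladder matches an exact critic within a constant. At that drift, one, two and three estimators lose factors of order $H$, $H^{1/4}$ and $H^{1/10}$, and $\Theta(\log\log H)$ estimators are necessary and sufficient to close the gap.

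## 1 Introduction

An actor–critic method must decide how far to trust its critic. GAE (Schulman et al., 2015) makes this decision through one parameter $\lambda$, and critic-free methods avoid it by using Monte Carlo returns. The DART paper [DART] suggests a way around the choice. A bootstrapped critic supplies a fast signal with little noise, and a second critic accumulates a Monte Carlo correction over many iterations.

The analysis in [DART] gives upper bounds for linear critics, with the target variances treated as given constants. It does not say which drift rates make correction possible, how the horizon enters, or whether a different design would do better.

Our starting observation is that the Monte Carlo residual has parts with different statistical behavior. The part that concerns credit delayed by about $L$ steps has variance proportional to $L$. Its sensitivity to a change in the critic error is only $L^{-1/2}$. Long-range credit can therefore be averaged over many iterations, while short-range credit must be refreshed often. A single residual timescale has to compromise between them.

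**Minimax rate (C1).** Under Assumptions 1–3, Theorem 3.2 gives the optimal error for every concave drift bound, with no logarithmic gap.

**Number of targets (C2).** Theorem 3.4 shows what linear schemes can do with $m$ advantage estimators, whatever compound returns and averaging weights they use.

**Extensions (C3).** Corollary 3.3 accounts for data reuse inside a trust region, for predetermined policies and critics. Theorem 3.5 adapts to unknown drift at a logarithmic cost.

### 1.1 Related Work

The closest work is [DART], from which we take the problem and the idea of a slow Monte Carlo residual. The bias and variance of multistep returns for a fixed policy are studied by Kearns and Singh (2000), White and White (2016), Duan and Wainwright (2022), and Daley et al. (2024). Wei et al. (2026) study how batch size decides the comparison between PPO and GRPO. Wu et al. (2020) and Su et al. (2026) prove convergence bounds for particular actor–critic algorithms, and Cesani et al. (2026) study the optimality of variance-reduced policy gradients. To our knowledge, none of these gives a minimax rate for correcting a drifting critic error.

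Several of our tools are established:

- Telescoping over levels of accuracy is multilevel Monte Carlo (Giles, 2008).
- Romoff et al. (2019) split a value function into differences across discount factors.
- Chayti and Karimireddy (2024) apply momentum to the difference between a true gradient and a biased auxiliary one.
- Choosing a window against a drift budget is standard in non-stationary optimization (Besbes et al., 2015).
- Our adaptive estimator uses wavelet thresholding (Donoho and Johnstone, 1994; Baby and Wang, 2019) and the median of means (Hsu and Sabato, 2016).

The new results are the joint rate in horizon and drift, its lower bound, and the characterization for $m$ estimators.

## 2 The Residual Ladder

**Setting.** Fix an undiscounted MDP with horizon $H\ge2$ and arbitrary state and action spaces. States include the time index. A *run* has $T=2^I$ iterations. At iteration $k$, a policy $\pi_k$ and a critic $f_k$ are chosen, possibly using earlier data, and $n$ independent rollouts are collected.

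Within an iteration we condition on all earlier batches and often omit $k$. We write $\mathbb E_t$ for expectation given the rollout up to $s_t$. Let $V$ be the value function of the current policy, with $V(s_{H+1})=f(s_{H+1})=0$. Let $\psi_t=\nabla\log\pi(a_t\mid s_t)$ be the score of the parameters being differentiated, so $\mathbb E_t\psi_t=0$. Define

$$\Delta_t=f(s_t)-V(s_t),\qquad \delta_t=r_t+f(s_{t+1})-f(s_t),\qquad \delta^*_t=r_t+V(s_{t+1})-V(s_t).$$

The policy gradient, divided by $H$, and its GAE estimate are

$$g_k=\frac1H\,\mathbb E\sum_t\psi_t\delta^*_t,\qquad \hat g_k(\lambda)=\frac1{nH}\sum_{\text{rollouts}}\ \sum_{t\le u}\lambda^{u-t}\psi_t\delta_u .$$

The choice $\lambda=1$ gives the unbiased Monte Carlo estimate. The goal is to estimate $g_T$.

**Drift formalization.** Critic error biases the actor through its correlation with earlier scores. We record these correlations in the *residual profile*

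$$c_k(t,u)=\mathbb E[\psi_t\Delta_u]\quad(t<u\le H),\qquad \|c\|^2=\frac1H\sum_{t<u}\|c(t,u)\|^2 .$$

**Assumption 1 (scores).** Almost surely, $\mathbb E_t[\psi_t\psi_t^\top]\preceq \mathrm{Id}$ and $\|\psi_t\|^2\le p$, for an integer $1\le p\le nH$.

**Assumption 2 (noise and critic error).** Almost surely, $\mathbb E_t(\delta_t^*)^2\le\sigma^2$ and $H^{-1}\sum_t\mathbb E\Delta_t^2\le\varepsilon^2$, where $0<\varepsilon\le\sigma$.

**Assumption 3 (drift).** Averaging over the run, $\mathbb E\|c_k-c_j\|^2\le\omega(|k-j|)^2$ for $j\ne k$. Here $0<\omega\le\varepsilon$, the function $\omega(K)$ is nondecreasing, and $\omega(K)/K$ is nonincreasing.

Assumption 3 covers directed drift $\min(\nu K,\varepsilon)$ and diffusive drift $\min(\nu\sqrt K,\varepsilon)$. It accounts for changes in the critic, the value function and the rollout distribution. The gradient $g_k$ itself may change arbitrarily.

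**The rate.** Put

$$v=\frac{p\sigma^2}{nH},\qquad v_0=v+\frac{\sigma^2}{n},\qquad \omega_i=\omega(2^i)\ \ (i<I),\qquad \omega_I=\varepsilon .$$

For $0\le i\le j\le I$, define

$$\rho(i,j)=\min\Big\{\omega_j\sqrt{v/2^i},\ \ Hv/2^i\Big\},\qquad \rho_i=\rho(i,i),\qquad \boxed{\ \Psi=\Big(\sum_{i=0}^I\rho_i^{2/3}\Big)^{3/2}}\tag{1}$$

The weights $q_i=(\rho_i/\Psi)^{2/3}$ sum to one. They determine the lookahead lengths $\ell_i=q_i\Psi2^i/v$.

Let $S_i$ average a sequence over its last $2^i$ iterations, and set $S_{I+1}=0$.

**Algorithm 1: Residual ladder**

1. For $i=0,\dots,I$, set $\lambda_i=1$ if $\rho_i=Hv/2^i$, and $\lambda_i=\ell_i/(1+\ell_i)$ otherwise.
2. At each iteration $k$, compute the vectors $\hat g_k(\lambda_i)$ with the frozen critic $f_k$.
3. Return

$$\tilde g=\hat g_T(\lambda_0)+\sum_{i=1}^I S_i\big[\hat g(\lambda_i)-\hat g(\lambda_{i-1})\big]=\sum_{i=0}^I(S_i-S_{i+1})\,\hat g(\lambda_i).\tag{2}$$

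The first form in (2) is a base estimate plus residuals on successively slower timescales. The second shows that each *band* $S_i-S_{i+1}$ of the training history receives its own $\lambda$.

## 3 Theoretical Guarantees

Throughout, $C$ denotes a universal constant that may change between occurrences, and $\asymp$ means equality up to universal factors. The *risk* of an estimator is the supremum of $\mathbb E\|\tilde g-g_T\|^2$ over MDPs and runs satisfying Assumptions 1–3. Estimators may use all rollouts, policies and critics.

### 3.1 GAE bias

We first collect the facts needed about one batch. Let $L(\lambda)=\min\{H,1/(1-\lambda)\}$.

**Lemma 3.1 (One batch).** Under Assumptions 1 and 2:

(a) $\|c_k\|\le\varepsilon$.

(b) $\mathbb E\hat g_k(\lambda)=g_k+\mathcal B_\lambda c_k$, where $\mathcal B_\lambda$ is a fixed linear map of norm at most $\sqrt{1-\lambda}$.

(c) The estimate from one rollout can be written as $\zeta+\zeta(\lambda)$, where $\zeta$ does not depend on $\lambda$ and

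$$\|\zeta\|\le\sigma,\qquad \mathbb E\|\zeta(\lambda)\|^2\le C\sigma^2\big(pL(\lambda)/H+1-\lambda\big).$$

In particular, $\hat g_k(\lambda)$ has total variance at most $C(\sigma^2/n+L(\lambda)v)$.

*Proof.* See Appendix A.1. ∎

### 3.2 Tracking under policy drift

**Theorem 3.2 (Minimax tracking rate).** Under Assumptions 1–3, the smallest risk of any estimator satisfies

$$R^*\asymp v_0+\Psi,$$

and Algorithm 1 attains this rate. The lower bound already holds for a predetermined sequence of policies whose consecutive trajectory likelihood ratios lie in $[1/e,e]$.

*Proof.* See Appendices A.2 and A.3. ∎

The two terms have separate sources.

- **Exact-critic floor ($v_0$).** The proof shows that this error is unavoidable even when $f_k=V^{\pi_k}$.
- **Cost of correction ($\Psi$).** A component of the residual that appeared within the last $2^i$ iterations can have size $\omega_i$, and only about $2^i$ batches carry information on it. It costs $\rho_i$. Across bands, biases can align while variances essentially add. Balancing them produces the exponent $2/3$.

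Imperfect critics are therefore as good as exact ones, up to a constant factor, precisely when $\Psi=O(v_0)$.

When policy steps are very small, old rollouts can also be reused through importance weights. This only rescales the problem.

**Corollary 3.3 (Trust regions).** Let $D\le T$ be a power of two. Restrict to runs with predetermined policies and critics, and with consecutive trajectory likelihood ratios in $[e^{-1/D},e^{1/D}]$. The minimax rate is that of Theorem 3.2 with $(n,T,\omega(\cdot))$ replaced by $(Dn,T/D,\omega(D\,\cdot))$.

*Proof.* See Appendix A.4. ∎

### 3.3 The number of targets

A deterministic array $b=(b(t,u))_{t\le u}$ defines the advantage estimator $\sum_{u\ge t}b(t,u)\delta_u$ and a corresponding batch gradient $\hat g_k(b)$. This includes GAE, multistep returns, Monte Carlo returns and their mixtures.

An *$m$-target linear scheme* chooses arrays $b^1,\dots,b^m$ and deterministic scalars $\alpha_{kj}$, and returns $\sum_{k,j}\alpha_{kj}\hat g_k(b^j)$. The gradient-space counterpart of DART adds a moving average of $\hat g(1)-\hat g(\lambda)$ to $\hat g_T(\lambda)$. It has $m=2$.

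Let $\Psi_m$ be the minimum, over partitions of $\{0,\dots,I\}$ into at most $m$ intervals, of the largest cost $\rho(i,j)$ of an interval $[i,j]$.

**Theorem 3.4 (Rate with $m$ targets).** Under Assumptions 1–3, the smallest risk $R_m$ of an $m$-target linear scheme satisfies

$$C^{-1}\big(v_0+m^{-2}\Psi_m\big)\le R_m\le C\big(v_0+m^2\Psi_m\big).$$

The upper bound is attained by (2) with at most $m$ distinct values of $\lambda$.

*Proof.* See Appendix A.5. ∎

### 3.4 Unknown drift

**Theorem 3.5 (Adaptation).** Let $\eta\in(0,1)$, $J=\lceil\log_2H\rceil$ and $Q=\lceil\log_4((1+(I+1)J)/\eta)\rceil$, and suppose $Q\le n$. There is an estimator that uses $\sigma$ and $p$, but neither $\varepsilon$ nor $\omega$, with the following property. For every run satisfying Assumptions 1–3, there is an event $\Omega$ of probability at least $1-\eta$ such that

$$\mathbb E\big[\|\tilde g-g_T\|^2\mathbf 1_\Omega\big]\le CQ\big(v_0+\sqrt{I+1}\,\Psi\big).$$

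*Proof.* See Appendix A.6. ∎

## 4 Consequences

We first specialize to bounded movement per iteration, the kind of drift considered in [DART].

**Corollary 4.1 (Linear drift).** Under Assumptions 1–3 with $\omega(K)=\min(\nu K,\varepsilon)$ and $T\ge\varepsilon/\nu$,

$$R^*\asymp v_0+\min\Big\{Hv,\ \ \varepsilon\sqrt v,\ \ H^{1/3}(v\nu)^{2/3},\ \ \sqrt{\varepsilon\nu v}\Big\}.$$

The first two entries are available from the current batch alone. The last two come from tracking. For comparison, averaging the whole residual $\hat g(1)-\hat g(0)$ over one window $K$ balances $Hv/K$ against $\nu^2K^2$. That calculation gives $H^{2/3}(v\nu)^{2/3}$, so the ladder halves the horizon exponent.

Next, suppose $\varepsilon\ge H\sqrt v$. The batch is then so large, relative to the critic error, that Monte Carlo is rate-optimal when $T=1$. Every improvement must come from tracking.

**Corollary 4.2 (Separations).** Under Assumptions 1–3, let $\varepsilon\ge H\sqrt v$ and $T\ge H$. The optimal risks have order $\sigma^2/n+Bv$, with $B$ given below. Each drift is truncated at $\varepsilon$, and the $m$-target column holds up to factors $Cm^2$.

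| Drift $\omega(K)$ | 1 target | 2 targets | $m$ targets | All estimators |
|---|---|---|---|---|
| $K\sqrt{v/H}$ | $H$ | $H^{1/4}$ | $H^{1/(3\cdot2^{m-1}-2)}$ | $1$ |
| $K\sqrt v$ | $H$ | $H^{1/2}$ | $H^{1/(3-2^{2-m})}$ | $H^{1/3}$ |
| $\sqrt{Kv}$ | $H$ | $H^{1/3}$ | $H^{1/(2m-1)}$ | $(\log H)^{3/2}$ |

In the first row, if $p\ge H$, then $\Theta(\log\log H)$ targets are necessary and sufficient for a linear scheme to have risk $O(v_0)$.

*Proof of both corollaries.* See Appendix A.7. ∎

In each row, a second target gives a polynomial gain, which supports the idea behind DART. In each row it also leaves a polynomial gap that further targets remove.

## 5 Limitations

The results concern gradient estimation. They do not give the sample complexity of policy optimization, and we report no experiments.

The lower bounds use noisy rewards and states that record the action history. Small state spaces or deterministic environments may allow better rates. The condition $\varepsilon\le\sigma$ can be met by enlarging $\sigma$, but the bound then ignores the smaller true noise.

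Theorem 3.2 constrains every method, including neural residual critics. Theorem 3.4 constrains only linear schemes, so it is not a lower bound for the neural implementation of DART. The ladder also needs one gradient computation per distinct $\lambda$, and storage for its averages.

## A Proofs

We write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. We will twice use the following consequence of $2z_iz_j\le z_i^2+z_j^2$:

$$\sum_{i,j}2^{-|i-j|/2}z_iz_j\le C\sum_iz_i^2 .\tag{3}$$

### A.1 Proof of Lemma 3.1

**(a)** The scores are martingale differences with conditional covariance at most $\mathrm{Id}$. For fixed $u$, Cauchy–Schwarz gives

$$\sum_{t<u}\|c(t,u)\|^2=\mathbb E\Big[\Delta_u\sum_{t<u}\langle c(t,u),\psi_t\rangle\Big]\le\|\Delta_u\|_{L^2}\Big(\sum_{t<u}\|c(t,u)\|^2\Big)^{1/2}.$$

Hence the left side is at most $\mathbb E\Delta_u^2$. Average over $u$.

**(b)** Put $Z_t=(1-\lambda)\sum_{u>t}\lambda^{u-t-1}\Delta_u$. Since $\delta_u=\delta_u^*+\Delta_{u+1}-\Delta_u$,

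$$\sum_{u\ge t}\lambda^{u-t}\delta_u=\sum_{u\ge t}\lambda^{u-t}\delta^*_u-\Delta_t+Z_t .$$

We have $\mathbb E[\psi_t\Delta_t]=0$, and $\mathbb E[\psi_t\delta_u^*]=0$ for $u>t$. The bias is therefore

$$\mathcal B_\lambda c=\frac1H\sum_{t<u}(1-\lambda)\lambda^{u-t-1}c(t,u).$$

The norm bound follows from Cauchy–Schwarz and $\sum_{l\ge0}(1-\lambda)^2\lambda^{2l}\le1-\lambda$.

**(c)** Write $L=L(\lambda)$ and define

$$Y_t=\mathbb E_tZ_t,\qquad X_t=\mathbb E_{t+1}Z_t-Y_t,\qquad e_t=\sum_{s\le t}\lambda^{t-s}\psi_s .$$

For $u\ge t$, the difference $Z_t-\lambda^{u-t}Z_u$ is known at time $u$. Thus $Z_t=Y_t+\sum_{u\ge t}\lambda^{u-t}X_u$, and

$$\sum_{t\le u}\lambda^{u-t}\psi_t\delta_u=\sum_te_t(\delta_t^*+X_t)+\sum_t\psi_t(Y_t-\Delta_t).\tag{4}$$

Jensen's inequality gives $\sum_t\mathbb EY_t^2\le\sum_t\mathbb EZ_t^2\le H\varepsilon^2$. Also $\mathbb E_{t+1}Z_t=(1-\lambda)\Delta_{t+1}+\lambda Y_{t+1}$, with $Y_{H+1}=0$. By convexity,

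$$\mathbb EX_t^2\le(1-\lambda)\mathbb E\Delta_{t+1}^2+\lambda\mathbb EY_{t+1}^2-\mathbb EY_t^2 .$$

Summing gives $\sum_t\mathbb EX_t^2\le(1-\lambda)H\varepsilon^2$.

The trace satisfies $e_t=\psi_t+\lambda e_{t-1}$, $\mathbb E\|e_t\|^2\le pL$ and $\|e_t\|^2\le pL^2$. Using $L(1-\lambda)\le1$, we obtain

$$\sum_t\mathbb E\|e_t\delta_t^*\|^2\le4pLH\sigma^2,\qquad \sum_t\mathbb E\|e_tX_t\|^2\le pLH\varepsilon^2,\qquad \sum_t\mathbb E\|\psi_t(Y_t-\Delta_t)\|^2\le4pH\varepsilon^2 .$$

Subtracting the conditional mean of each summand on the right of (4) therefore leaves a martingale with second moment at most $CpLH\sigma^2$.

The conditional mean at time $t$ is $\mathbb E_t[\psi_t\delta_t^*]+\mathbb E_t[\psi_tX_t]$. Assumption 1 gives $\|\mathbb E_t[\psi_tU]\|^2\le\mathbb E_tU^2$ for every scalar $U$. Hence $\zeta=H^{-1}\sum_t\mathbb E_t[\psi_t\delta_t^*]$ has norm at most $\sigma$, and $H^{-1}\sum_t\mathbb E_t[\psi_tX_t]$ has second moment at most $(1-\lambda)\varepsilon^2$. Dividing (4) by $H$ proves (c). ∎

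### A.2 Upper bound in Theorem 3.2

Write $\hat g_k(\lambda)=g_k+\mathcal B_\lambda c_k+\xi_k(\lambda)$. The noises $\xi_k$ are martingale differences across iterations, even in adaptive runs. In (2), the terms involving $g$ telescope to $g_T$.

**Bias.** For $i<I$, the profile $(S_i-S_{i+1})c$ is half an average of differences $c_k-c_{k-2^i}$. For $i=I$, it is an average of profiles of norm at most $\varepsilon$. In both cases its $L^2$ norm is at most $\omega_i$.

Bands with $\lambda_i=1$ have no bias. In every other band,

$$\omega_i=\rho_i\sqrt{2^i/v}=q_i^{3/2}\Psi\sqrt{2^i/v},$$

so $\omega_i\sqrt{1-\lambda_i}\le\omega_i/\sqrt{\ell_i}=q_i\sqrt\Psi$. The total bias has $L^2$ norm at most $\sqrt\Psi$.

**Noise.** Let $\tau_i^2=C(\sigma^2/n+L(\lambda_i)v)$ be the variance bound of Lemma 3.1. The filter $S_i-S_{i+1}$ has weights of magnitude at most $2^{-i}$, supported on at most the last $2^{i+1}$ iterations. Orthogonality across iterations and (3) bound the second moment of the noise by

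$$\sum_{i,j}\tau_i\tau_j\,2^{-i-j}\,2^{\min(i,j)+1}\le C\sum_i2^{-i}\tau_i^2 .$$

If $\lambda_i=1$, then $L(\lambda_i)v/2^i=\rho_i\le q_i\Psi$. Otherwise $L(\lambda_i)v/2^i\le v/2^i+q_i\Psi$. The sum is at most $C(v_0+\Psi)$, and the triangle inequality in $L^2$ completes the proof. ∎

### A.3 Lower bound in Theorem 3.2

We use Assouad's lemma with Pinsker's inequality in the following form (Tsybakov, 2009, Chapter 2). Suppose the data laws are indexed by $\theta\in\{\pm p^{-1/2}\}^p$, and laws whose indices differ in one coordinate have KL divergence at most $1/2$. Then every estimator of $\kappa\theta$ has worst-case mean-squared error at least $\kappa^2/4$.

**Step 1: a family of MDPs.** Each action contains a vector $x_t\in\{\pm1\}^p$. The first action also contains a real number $y$. The state records all previous actions.

Policy $\pi_k$ draws $y$ with density $\frac12e^{-|y-(k-T)|}$, and draws the $x_t$ independently and uniformly. Consecutive trajectory likelihood ratios lie in $[1/e,e]$. We differentiate the law $\pi(x)\propto e^{\langle\vartheta,x\rangle}$ at $\vartheta=0$. Thus $\psi_t=x_t$ and Assumption 1 holds. Every critic is zero.

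Let $\varphi_i(y)=(1-|y|/2^{i+2})_+$ for $i<I$, and let $\varphi_I=1$. Write $\bar\varphi_i(k)$ for the mean of $\varphi_i(y)$ under $\pi_k$. Under $\pi_T$ we have $\mathbb E|y|=1$. The integer translates of a tent with integer half-width sum to that half-width. Consequently,

$$\bar\varphi_i(T)\ge\tfrac34,\qquad \sum_{k=1}^T\bar\varphi_i(k)\le2^{i+2},\qquad |\bar\varphi_i(k)-\bar\varphi_i(k-s)|\le\min(1,s/2^i).\tag{5}$$

Given a unit vector $\theta$, amplitudes $A_i\ge0$ and integers $1\le L_i\le H$, define

$$r_t=\sum_i\frac{A_i\varphi_i(y)}{L_i}\sum_{l=0}^{L_i-1}\langle\theta,x_{t-l}\rangle+\frac\sigma2N_t .\tag{6}$$

Here $x_s=0$ for $s\le0$, and the $N_t$ are independent standard Gaussians. This MDP does not depend on $k$.

Future $x$'s have mean zero, so

$$\delta_t^*=\langle\theta,x_t\rangle\sum_iA_i\varphi_i(y)\frac{\min(L_i,H-t+1)}{L_i}+\frac\sigma2N_t .$$

The fraction averages to at least $1/2$ over $t$. Hence $g_T=\kappa\theta$, where $\kappa\ge\frac38\sum_iA_i$ does not depend on $\theta$.

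Component $i$ of $V(s_t)$ is $A_i\varphi_i(y)$ times a combination of at most $L_i-1$ variables $\langle\theta,x_s\rangle$, with coefficients in $[0,1]$. Its $L^2$ norm is at most $w_i:=A_i\sqrt{L_i-1}$. By independence of $y$ and the argument for Lemma 3.1(a), its residual profile is $\bar\varphi_i(k)$ times a fixed profile of norm at most $w_i$. Assumptions 2 and 3 therefore hold whenever

$$\sum_iA_i\le\frac\sigma2,\qquad \sum_iw_i\le\varepsilon,\qquad \sum_{i<I}w_i\min(1,s/2^i)\le\omega(s)\ \text{ for all }s\ge1.\tag{7}$$

The monotonicity conditions on $\omega$ give

$$\omega_i\min(1,s/2^i)\le\omega(s)\qquad(i<I).\tag{8}$$

In particular, a single component is admissible if $A_i\le\sigma/2$ and $w_i\le\omega_i$.

**Step 2: choosing bands.** We use a slowly varying envelope, a standard device in harmonic analysis. Let

$$G=\{i:\ \rho_j\le2^{|i-j|/4}\rho_i\ \text{ for all }j\}.$$

For any $j$, choose $i$ maximizing $2^{-|i-j|/4}\rho_i$. The triangle inequality shows that $i\in G$, and maximality gives $\rho_j\le2^{-|i-j|/4}\rho_i$. Raising to the power $2/3$ and summing over $j$ yields $\sum_{i\in G}q_i\ge1/C$.

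For a small universal $c_0>0$, set

$$A_i=c_0q_i\sqrt\Psi\ \mathbf 1\{i\in G\},\qquad L_i=\min(H,\lceil\ell_i\rceil).$$

Then $\kappa\ge c_0\sqrt\Psi/C$.

**Step 3: admissibility.** Put $u_i=\rho_i\sqrt{2^i/v}\le\omega_i$. Since $L_i-1\le\ell_i$, we have $w_i\le c_0u_i$. For $i<j$, both in $G$,

$$u_i\le2^{-(j-i)/4}u_j,\qquad 2^{-j}u_j\le2^{-(j-i)/4}\,2^{-i}u_i .$$

Split the third sum in (7) according to whether $2^i\le s$. Each part is bounded by a geometric series, and (8) bounds its leading term by $c_0\omega(s)$. That sum is thus at most $Cc_0\omega(s)$. Similarly, $\sum_iw_i\le Cc_0\varepsilon$.

Finally, $\rho_i\le\varepsilon\sqrt{v/2^i}$ and $v\le\sigma^2$ imply $\Psi\le C\sigma^2$. Hence $\sum_iA_i\le Cc_0\sigma$, and (7) holds for small $c_0$.

**Step 4: information.** Flip one coordinate of $\theta\in\{\pm p^{-1/2}\}^p$. The action law is unchanged, and the rewards are conditionally Gaussian with variance $\sigma^2/4$. Using $\varphi_i\varphi_j\le\varphi_{\min(i,j)}$ and (5), the divergence between the two complete runs is at most

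$$\frac8v\sum_{i,j}\frac{A_iA_j\,2^{\min(i,j)+2}}{\max(L_i,L_j)}\le C\sum_i\frac{A_i^2\,2^i}{vL_i}.\tag{9}$$

The inequality uses $\max(L_i,L_j)\ge\sqrt{L_iL_j}$ and (3).

If $\ell_i\le H$, the $i$th summand on the right is at most $c_0^2q_i$.

If $\ell_i>H$, put $h_i=Hv/2^i$. Then $\rho_i\le h_i<q_i\Psi\le\Psi$. Since $\rho_i=q_i^{3/2}\Psi$, the summand is at most

$$c_0^2q_i^2\Psi/h_i\le c_0^2\sqrt{q_i}\le c_0^2(h_i/\Psi)^{1/3}.$$

These bounds belong to a geometric sequence and are at most $c_0^2$. Thus (9) is at most $Cc_0^2$, which is at most $1/2$ for small $c_0$. Assouad's lemma gives $R^*\ge\Psi/C$.

**Step 5: the exact-critic floor.** Use only component $0$, with $L_0=1$ and $A_0=c_0\sqrt v$. Then $V=0$, so the critic is exact. Bound (9) is at most $Cc_0^2$, and $R^*\ge v/C$.

For the other term, let the first transition draw a sign $\beta$ with mean $\pm c_0\varphi_0(y)/\sqrt n$ and store it in the state. Set $r_1=0$ and $r_t=\sigma\beta x_{t,1}$ for $t\ge2$. Again $V=0$ and all assumptions hold.

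By (5), the two runs have KL divergence at most $Cc_0^2$. Their final gradients are opposite and have norm at least $\frac38c_0\sigma/\sqrt n$. The one-dimensional case of Assouad's lemma gives $R^*\ge\sigma^2/(Cn)$. Taking the largest of the three lower bounds proves the theorem. ∎

### A.4 Proof of Corollary 3.3

For the upper bound, group the iterations into blocks of length $D$. Evaluate each rollout using the score and critic of the last iteration in its block, and importance-weight it to that policy. The weights depend only on the known policies and are at most $e$.

The block average has the mean given by Lemma 3.1(b) for that last iteration. Weighting increases the second moment in Lemma 3.1(c) by at most a factor $e$. The variance is therefore at most $C(\sigma^2/n+L(\lambda)v)/D$, and Appendix A.2 applies to the blocks.

For the lower bound, take $I=\log_2(T/D)$ in Appendix A.3. Multiply the scale of the Laplace law and the tent widths by $D$, keeping the centers $k-T$. The likelihood ratios now satisfy the trust region.

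The first bound in (5) is unchanged. The other two become $D2^{i+2}$ and $\min(1,s/(D2^i))$, and (8) holds with $D2^i$ in place of $2^i$. Steps 2–5 then apply with $v/D$, $Dn$ and $\omega(D\,\cdot)$. ∎

### A.5 Proof of Theorem 3.4

**Upper bound.** Given a partition, use one $\lambda$ on each interval $[i,j]$. The corresponding terms in (2) telescope to $(S_i-S_{j+1})\hat g(\lambda)$.

If $j<I$, comparing both averages with $c_T$ gives

$$\|(S_i-S_{j+1})c\|_{L^2}\le2\omega(2^{j+1})\le4\omega_j .$$

If $j=I$, the bound is $\varepsilon=\omega_I$. The interval therefore contributes bias and noise with second moment at most

$$C\big[(1-\lambda)\omega_j^2+2^{-i}(\sigma^2/n+L(\lambda)v)\big].$$

Choose the better of $\lambda=1$ and $1/(1-\lambda)=1+\omega_j\sqrt{2^i/v}$. The bound becomes $C(\rho(i,j)+2^{-i}v_0)$. By the triangle inequality, the risk is at most

$$C\Big[v_0+\Big(\sum_{[i,j]}\sqrt{\rho(i,j)}\Big)^2\Big].\tag{10}$$

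This gives the stated upper bound.

**Lower bound.** Take a scheme with risk $R$. Theorem 3.2 gives $v_0+\Psi\le CR$. Put $\Lambda=C_1m^2R$ for a large universal $C_1$, so that every $\rho_i\le\Lambda$. We suppose $\Psi_m>\Lambda$ and derive a contradiction.

Partition the bands greedily from the left, making each interval as long as possible subject to cost at most $\Lambda$. More than $m$ intervals are needed. Their first $m+1$ starting points satisfy

$$0=i_1<\dots<i_{m+1}\le I,\qquad \rho(i_j,i_{j+1})>\Lambda\quad(j\le m).$$

Set $M_1=1$ and $M_{j+1}=\lceil\Lambda2^{i_j}/v\rceil$. This sequence is nondecreasing. The two entries of the minimum in (1) give

$$M_j\le H,\qquad \Lambda(M_j-1)\le\omega_{i_j}^2,\qquad \Lambda<\varepsilon\sqrt v\le\sigma^2.\tag{11}$$

Equip arrays with the inner product $\langle b,b'\rangle=H^{-1}\sum_{t\le u}b(t,u)b'(t,u)$. Let $W_k=\sum_j\alpha_{kj}b^j$ and $\chi_L(t,u)=\mathbf 1\{u-t<L\}/L$. For $L\le H$, we have $\|\chi_L\|^2\le1/L$ and $\langle\mathbf 1,\chi_L\rangle\ge1/2$. Define the $(m+1)\times(m+1)$ matrix

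$$\Gamma_{jl}=\frac{\big\langle\sum_k\bar\varphi_{i_j}(k)W_k,\ \chi_{M_l}\big\rangle}{\bar\varphi_{i_j}(T)\,\langle\mathbf 1,\chi_{M_l}\rangle}.$$

The denominators are at least $3/8$ and only rescale rows and columns. The arrays $W_k$ span at most $m$ dimensions, so $\operatorname{rank}\Gamma\le m$.

*Entries with $l\le j$.* Use (6) with the single band $i_j$, length $M_l$ and amplitude $\sqrt\Lambda/2$. This instance is admissible by (11). Since $\delta_u=r_u$ and

$$\mathbb E[x_tr_u]=\tfrac12\sqrt\Lambda\;\bar\varphi_{i_j}(k)\,\chi_{M_l}(t,u)\,\theta$$

at iteration $k$, the scheme has mean $\Gamma_{jl}\,g_T$. Its bias is at most $\sqrt R$, while $\|g_T\|\ge\frac3{16}\sqrt\Lambda$. Hence $|\Gamma_{jl}-1|\le6\sqrt{R/\Lambda}$.

*Entries with $l>j$.* When all amplitudes in (6) vanish, the mean-squared error is exactly $(v/4)\sum_k\|W_k\|^2$. Thus $\sum_k\|W_k\|^2\le4R/v$. Cauchy–Schwarz, (5) and $M_l\ge\Lambda2^{i_j}/v$ give

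$$|\Gamma_{jl}|\le\frac83\sqrt{2^{i_j+2}\cdot\frac{4R}{v}\cdot\frac1{M_l}}\le11\sqrt{R/\Lambda}.$$

So $\Gamma$ is within operator norm $11(m+1)\sqrt{R/\Lambda}\le22/\sqrt{C_1}$ of the lower triangular matrix of ones. The inverse of that matrix is a difference operator with norm at most $2$. For $C_1>44^2$, the matrix $\Gamma$ is invertible, contradicting its rank. Hence $\Psi_m\le C_1m^2R$. ∎

### A.6 Proof of Theorem 3.5

Let $\lambda^{(j)}=1-2^{-j}$ for $0\le j<J$, and let $\lambda^{(J)}=1$. Form the cells

$$d_0=\hat g_T(0),\qquad d_{ij}=(S_i-S_{i+1})\big[\hat g(\lambda^{(j)})-\hat g(\lambda^{(j-1)})\big]\quad(0\le i\le I,\ 1\le j\le J).$$

Define $\mu_0$ and $\mu_{ij}$ by replacing each $\hat g_k(\lambda)$ with $g_k+\mathcal B_\lambda c_k$. Since $\mathcal B_1=0$, these sum to $g_T$. As in Appendix A.2, $\|\mu_{ij}\|_{L^2}\le3\cdot2^{-j/2}\omega_i$.

Split every batch into $Q$ groups of $\lfloor n/Q\rfloor$ rollouts, and compute each cell once per group. By Lemma 3.1(c), a group's noise in a cell is a martingale sum whose conditional variances have deterministic bounds totaling at most

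$$s_0^2=CQv_0\qquad\text{or}\qquad s_{ij}^2=CQ\,2^{-i}\big(2^jv+2^{-j}\sigma^2/n\big).$$

**Concentration.** Fix a cell with bound $s^2$. For each group, the squared norm of the partial noise sum plus the remaining variance bounds is a nonnegative supermartingale. The groups are independent given earlier batches, so products of these processes are also supermartingales.

By Markov's inequality, any specified $h$ groups all have noise above $8s$ with probability at most $64^{-h}$. At least half of the groups do so with probability at most $2^Q64^{-Q/2}=4^{-Q}$. Let $\Omega$ be the event that this happens in no cell. Then $\Pr(\Omega)\ge1-\eta$.

**The estimator.** In each cell, select a group value $\hat d$ that is within $16s$ of more than half of the group values, or zero if none exists. On $\Omega$ such a value exists, and $\|\hat d-\mu\|\le24s$. Return $\hat d_0$ plus all $\hat d_{ij}$ whose norm exceeds $48s_{ij}$.

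On $\Omega$, a retained cell $(i,j)$ has $\|\mu_{ij}\|>24s_{ij}$, and a discarded cell has $\|\mu_{ij}\|\le72s_{ij}$. Its error is thus at most $\min(\|\mu_{ij}\|,72s_{ij})$ in either case. Summing geometric series gives

$$\sum_{j=1}^J\min\big(2^{-j/2}\omega_i,\ \sqrt{2^{j-i}v}\big)\le C\sqrt{\rho_i}.$$

The terms involving $\sigma^2/n$ sum to at most $C\sigma\sqrt{Q/n}$. Therefore

$$\|(\tilde g-g_T)\mathbf 1_\Omega\|_{L^2}\le C\sqrt Q\Big(\sqrt{v_0}+\sum_i\sqrt{\rho_i}\Big).$$

Hölder's inequality gives $(\sum_i\sqrt{\rho_i})^2\le\sqrt{I+1}\,\Psi$. ∎

### A.7 Proofs of Corollaries 4.1 and 4.2

**Corollary 4.1.** Since $\nu T\ge\varepsilon$, for every $K=2^i\le T$,

$$\rho_i=\min\big\{\nu\sqrt{vK},\ \varepsilon\sqrt{v/K},\ Hv/K\big\}.$$

This sequence rises and then falls geometrically, so $\Psi\asymp\max_i\rho_i$. The increasing entry meets the minimum of the other two at

$$K_*=\min\{\varepsilon/\nu,\ (H\sqrt v/\nu)^{2/3}\}\le T .$$

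If $K_*\ge1$, the maximum has order $\nu\sqrt{vK_*}=\min\{\sqrt{\varepsilon\nu v},H^{1/3}(v\nu)^{2/3}\}$. If $K_*<1$, it equals $\min\{\varepsilon\sqrt v,Hv\}$. In each case the value obtained is the smaller of these two expressions.

**Corollary 4.2.** Because $\varepsilon\ge H\sqrt v$, truncating the drift does not change any $\rho(i,j)$, and $\rho_I=Hv/T\le v$. For $K=2^i<T$, the three rows have

$$\rho_i/v=\min(\sqrt{K/H},H/K),\qquad \min(\sqrt K,H/K),\qquad \min(1,H/K).$$

Substituting in (1) gives the last column.

For $m$ targets, partition greedily with cost limit $Bv$, where $B\ge1$. Let $K_j$ be the window at which interval $j$ starts, so $K_1=1$. An interval can be the last one exactly when $K_j\ge H/B$. Before that point, the three rows give

$$K_{j+1}\asymp B\sqrt{HK_j},\qquad K_{j+1}\asymp B\sqrt{K_j},\qquad K_{j+1}\asymp B^2K_j .$$

The dyadic rounding in each step is absorbed by changing $B$ by a universal factor. The recursions give $K_m=(B^2H)^{1-2^{1-m}}$, $B^{2-2^{2-m}}$ and $B^{2m-2}$ respectively. Setting $K_m=H/B$ and applying Theorem 3.4 proves the remaining columns.

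For the final claim, $p\ge H$ gives $v_0\asymp v$. Risk $O(v)$ in the first row requires $H^{1/(3\cdot2^{m-1}-2)}=O(m^2)$, and hence $m=\Omega(\log\log H)$.

Conversely, put $z_j=H^{(2/3)^{j-1}}$ and let $m=O(\log\log H)$ be the first index with $z_m\le2$. Start the intervals at the windows $H/z_j$, rounded up to powers of two, omitting repetitions. Interval $j<m$ costs at most $2vz_j^{-1/6}$, and the last costs at most $2v$. Since $z_{m-1-s}>2^{(3/2)^s}$, the sum $\sum_{j<m}z_j^{-1/12}$ is bounded by a universal constant. Bound (10) then gives risk $O(v)$. ∎
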